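# Learning a Hidden Matching with Pools of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown matching on $n$ vertices is to be identified by asking whether sets of at most $s$ vertices contain an edge. About $n^2/s^2$ queries are needed just to cover all pairs. For $s=n^{1/4}$, Alon, Beigel, Kasif, Rudich and Sudakov came within a factor $5/4$ of this covering bound in two deterministic rounds.

Let $s=\lfloor n^\alpha\rfloor$, with $0<\alpha<1/2$ fixed. We prove that the optimal number of queries for two deterministic rounds is $(\lceil \alpha/(1-2\alpha)\rceil+o(1))n^2/s^2$ whenever $\alpha/(1-2\alpha)$ is not an integer. We also prove that the number of deterministic rounds needed to attain the covering bound asymptotically is two for $\alpha<1/3$, three for $1/3<\alpha<3/7$, and four for $3/7<\alpha<1/2$. The upper bounds are existence results and do not bound the running time.

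## 1 Introduction

Multiplex PCR is used to close the gaps left by shotgun sequencing. Several primers are placed in one tube, and a reaction shows that two of them flank the same gap. The experimenter wants few tubes and few successive batches, and can put only a limited number of primers in each tube. This paper studies how these three requirements interact.

We use the model of Alon, Beigel, Kasif, Rudich and Sudakov [3]. A matching $M$, not necessarily perfect, is hidden on a set $V$ of $n$ vertices. A query is a set $F\subseteq V$. It is *positive* if it contains an edge of $M$, and *negative* otherwise. The queries of a round may depend only on answers from earlier rounds. Let $f_k(n,s)$ be the least worst-case total number of queries of a deterministic algorithm that learns $M$ in at most $k$ rounds, using queries of size at most $s$.

When $M$ is empty, every pair must lie in some query. This gives the *covering bound*
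$$f_k(n,s)\ge T:=\binom n2\Big/\binom s2 .$$
One round requires $\Omega(n^2)$ queries, whatever their size [3]. For two rounds and $s=n^{1/4}$, Theorem 8.7 of [3] gives an algorithm with $(5/4+o(1))T$ queries. We show that the correct constant there is $1$. As the pools grow, the constant passes through every positive integer.

**Theorem 1.1** *Suppose that $s\to\infty$ and $s=o(\sqrt n)$.*

*(i) If $j\ge1$ is a fixed integer and $n^{(j-1)/(2j-1)}\ll s\ll n^{j/(2j+1)}$, then*
$$f_2(n,s)=(j+o(1))\frac{n^2}{s^2}.$$

*(ii) If $s=n^{1/2-o(1)}$, then*
$$f_2(n,s)=(1+o(1))\frac{\log s}{\log(n/s^2)}\cdot\frac{n^2}{s^2}.$$

The steps occur at the exponents $1/3,\ 2/5,\ 3/7,\ldots$. The lower bounds also hold for the expected number of queries of randomized two-round algorithms that always output the correct matching.

A third round postpones the first step, and a fourth removes it.

**Theorem 1.2** *Fix $0<\alpha<1/2$ and let $s=\lfloor n^\alpha\rfloor$.*

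*(i) If $\alpha>3/7$, then $f_3(n,s)\ge(2-o(1))n^2/s^2$.*

*(ii) If $j\ge1$ is a fixed integer and $\alpha<3j/(6j+1)$, then $f_3(n,s)\le(j+o(1))n^2/s^2$.*

Thus the three-round constant is $1$ for $\alpha<3/7$ and $2$ for $3/7<\alpha<6/13$.

**Theorem 1.3** *If $s\to\infty$ and $s\le\sqrt n/\log^3n$, then $f_4(n,s)=(1+o(1))n^2/s^2$.*

Here is the reason for the steps. A last round of $O(T)$ queries can decide only about a $1/s$ fraction of all pairs. Covering the pairs once costs $T$ queries and leaves a fraction of about $s^2/n$ undecided. With two rounds we therefore need $j$ covers, where $(s^2/n)^j$ is below $1/s$. An intermediate round can cube the fraction left by each cover, at negligible cost. With four rounds, the first can be spent finding large sets that contain no edge, and a cover built from these sets is much easier to decode.

The lower bounds are proved in Sections 3–5 and the upper bounds in Sections 6 and 7. We write
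$$b=n/s^2 .$$
Logarithms are natural, $x\ll y$ means $x=o(y)$, and $n$ is assumed to be large. We identify a graph with its edge set, so $|G|$ is its number of edges.

## 2 Related Work

The closest work is [3], whose statements we cite by their numbers in the version of May 2002. We know of no earlier improvement of its factor $5/4$. Several of our tools come from there. Lemma 3.1 adapts its weighting argument for sparse families to an arbitrary host graph. Randomly permuted planes and the variance bound for point–line incidences are also used in [3].

Angluin and Chen [4] and Abasi and Bshouty [1] study general hidden graphs with queries of unrestricted size. The scheme of eliminating pairs by negative random queries, and then searching for neighbors inside independent sets, appears in [1]. The union bound in Lemma 6.1 is the one used for two-stage group testing, as in De Bonis, Gąsieniec and Vaccaro [5]. The code in Lemma 6.3 is a separating system with sets of bounded size, a subject going back to Katona [8].

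Ordinary group testing with bounded pools is studied by Gandikota, Grigorescu, Jaggi and Zhou [6] and by Gebhard et al. [7]. Integer-valued leading constants occur in [7], for nonadaptive testing with small error probability. Counting items all of whose tests are positive for other reasons is a standard source of lower bounds; see [2, 9]. In our problem a query tests all pairs within a vertex set, and the last round need not test candidates individually.

## 3 Concealed pairs

Given a matching $M$ and some queries, call a pair *concealed* if both its vertices are unmatched in $M$ and every query containing it is positive.

**Lemma 3.1 (Last Round)** *Run a correct algorithm with queries of size at most $s$ on $M$. Let $G$ be a graph of pairs that are concealed with respect to the queries of all rounds but the last. Then the last round has at least $|G|/(4s)$ queries.*

**Proof:** For every matching $N\subseteq G$, the input $M\cup N$ gives the same answers as $M$ before the last round. The family $\mathcal F$ asked in that round must therefore distinguish all matchings in $G$.

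Let $\nu(F)$ be the matching number of $G[F]$. Fix $e\in G$, and list the members $F_1,\ldots,F_t$ of $\mathcal F$ containing $e$ in nondecreasing order of $\nu$. Suppose that $\nu(F_i)>2i$ for all $i$. Then we can successively choose $e_i\in G[F_i]$ disjoint from $e,e_1,\ldots,e_{i-1}$. The matchings $\{e_1,\ldots,e_t\}$ and $\{e,e_1,\ldots,e_t\}$ give the same answers, a contradiction.

Hence $\nu(F_i)\le2i$ for some $i$, and so $\sum_{F\supseteq e}1/\nu(F)\ge1/2$. The graph $G[F]$ has a vertex cover of size $2\nu(F)$, and thus at most $2\nu(F)s$ edges. Summing over $e$ gives $|G|/2\le2s|\mathcal F|$. □

## 4 The lower bound for two rounds

The following bound has no error term. It implies both lower bounds in Theorem 1.1; for part (ii), take $j=1+\lfloor\log s/\log(5000b)\rfloor$.

**Theorem 4.1** *If $n$ is sufficiently large, $2\le s\le\sqrt n$, and $j\ge1$ is an integer with $s\ge(5000b)^{j-1}$, then $f_2(n,s)\ge jT$.*

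**Proof:** The case $j=1$ is the covering bound. Let $j\ge2$, so that $s\ge n^{1/3}$ and $j\le\log n$. Choose $M$ among all matchings on $V$ with probability proportional to $n^{-|M|}$.

Give each first-round query $F$ with at least two vertices the weight $w(F)=\binom s2/\binom{|F|}2\ge1$. Let $W(e)$ be the total weight of the first-round queries containing the pair $e$.

**Claim:** If $W(e)<j$, then $e$ is concealed after the first round with probability at least $(17b)^{-(j-1)}/11$.

Let $F_1,\ldots,F_t$ be the queries containing $e$, and let $w_1,\ldots,w_t$ be their weights. Then $t\le j-1$. Let $A_i$ be the event that both ends of $e$ are unmatched and $F_1,\ldots,F_i$ are positive.

Deleting the edges that meet $e$ maps every matching into $A_0$. The preimages of a matching $M'$ have total probability at most $((2-2/n)^2+1/n)\Pr(M')\le4\Pr(M')$. Thus $\Pr(A_0)\ge1/4$.

Now let $M\in A_{i-1}\setminus A_i$, and fix one edge of $M$ in each of $F_1,\ldots,F_{i-1}$. Choose a pair $xy\subseteq F_i$ disjoint from these edges and from $e$. Since $w_i<j$, we have $|F_i|\gg j$, so the number of choices is at least
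$$\binom{|F_i|-2j}{2}\ge\frac{s^2}{4w_i}.$$
Delete the edges of $M$ at $x$ and $y$, and add $xy$. The resulting matching $M'$ lies in $A_i$. It determines $xy$, which is its only edge inside $F_i$. Each of its preimages is obtained by removing $xy$ and adding at most one edge at each of $x$ and $y$, so the preimages have total probability at most $4n\Pr(M')$. Therefore
$$\frac{s^2}{4w_i}\bigl(\Pr(A_{i-1})-\Pr(A_i)\bigr)\le4n\Pr(A_i),$$
which gives $\Pr(A_i)\ge\Pr(A_{i-1})/(17bw_i)$. Finally,
$$\prod_i w_i\le\exp\Bigl(\sum_i(w_i-1)\Bigr)\le\mathrm e^{j-t}\le\mathrm e\,(17b)^{j-1-t}.$$
As $4\mathrm e<11$, the claim follows.

By Lemma 3.1, the expected total number of queries is at least
$$\sum_e\left(\frac{W(e)}{\binom s2}+\frac{\Pr(e\text{ is concealed})}{4s}\right).$$
Every summand is at least $j/\binom s2$. This is clear if $W(e)\ge j$. Otherwise it follows from the claim, because $s(17b)^{-(j-1)}\ge264^{j-1}\ge132j$. □

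The distribution of $M$ does not depend on the algorithm. Averaging over the algorithm's coins therefore gives the same bound for randomized algorithms that never err.

## 5 The lower bound for three rounds

We now have to conceal pairs from two rounds, the second of which is chosen with knowledge of the first answers. The plan is to show that a second-round query can contain more than its share of concealed pairs only by relying on a few edges of the matching. After we thin out the concealed pairs, few such queries matter, and we can afford to make all of those positive.

Fix $3/7<\alpha<1/2$ and $\varepsilon>0$. Suppose that a three-round algorithm always makes at most $(2-\varepsilon)T$ queries, and let $\mathcal F_1$ be its first round. Put
$$K=\lceil\log n\rceil,\qquad \rho=\frac1{Kb},\qquad a=\frac{K^4}{\rho},\qquad \tau=\frac{\rho}{K^2a^2}=\frac1{K^{13}b^3}.$$
Then $a\ll s$, $\rho T=O(n/K)$, and $\tau s=n^{7\alpha-3-o(1)}$.

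**Bundles.** We build a matching $M_1$, starting from the empty matching with all queries of $\mathcal F_1$ unprocessed. As long as some pair of unmatched vertices lies in more than $1/\rho$ unprocessed queries, add that pair to the matching and declare those queries processed. Let $\mathcal F$ be the family that remains. Let $\kappa(e)$ be the number of members of $\mathcal F$ containing $e$, and put $E_t=\{e:\kappa(e)=t\}$ for $t=0,1$.

The construction now becomes random. At step $i$, choose a pair of unmatched vertices lying in the largest possible number $\mu_i$ of unprocessed queries. Stop if this number is zero. Otherwise these queries form the *bundle* $\mathcal B_i$ and become processed. With probability $\delta_i=\rho\mu_i\in[\rho,1]$, add the pair to the matching and put $\xi_i=1$. Otherwise put $\xi_i=0$.

Let $U$ be the final set of unmatched vertices. The expected size of $M_1$ is at most $\rho|\mathcal F_1|$, so $|M_1|=o(n)$ with high probability.

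Let $G_i$ consist of the pairs of $E_1$ lying in a member of $\mathcal B_i$. Define a weight $w$ on pairs by $w=1$ on $E_0$, $w=\xi_i/\delta_i$ on $G_i$, and $w=0$ elsewhere. Every pair of positive weight inside $U$ is concealed after the first round.

For $Y\subseteq V$, put
$$m_i(Y)=\frac1{\mu_i}\sum_{A\in\mathcal B_i}\binom{|A\cap Y|}2 .$$
If a pair inside $U$ lies in $c_i$ members of $\mathcal B_i$, the choice of $\mu_i$ gives $\mu_i\ge c_i+c_{i+1}+\cdots$. Comparison with the harmonic series yields $\sum_i c_i/\mu_i\le2K$. Hence
$$\sum_i m_i(Y)\le K|Y|^2\qquad\text{for all }Y\subseteq U.\tag{1}$$

**Lemma 5.1** *With high probability, all of the following hold.*

*(a) The pairs at any one vertex have total weight at most $2n$.*

*(b) $w(E_1)\ge|E_1|-o(n^2)$.*

*(c) Uniformly over all $Y\subseteq U$ with $|Y|\le2a$,*
$$\sum_{i:\,m_i(Y)\le6}w(G_i[Y])\le|E_1[Y]|+o(a^2)\qquad\text{and}\qquad\sum_{i:\,m_i(Y)>1}\frac{\xi_i}{\delta_i}=O(Ka^2).$$

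**Proof:** Suppose that $y_i$ is determined before the $i$th coin is tossed, and that $0\le y_i\le B\delta_i$. Put $z_i=y_i/(B\delta_i)$. For either sign, the inequality $\mathrm e^x\le1+x+x^2$ for $|x|\le1$ shows that
$$\exp\Bigl(\pm K^{-1}\sum_i(\xi_i-\delta_i)z_i-K^{-2}\sum_i\delta_iz_i\Bigr)$$
is a supermartingale. So, with probability at least $1-2\mathrm e^{-t}$,
$$\Bigl|\sum_i\frac{\xi_iy_i}{\delta_i}-\sum_iy_i\Bigr|\le\frac1K\sum_iy_i+BKt.\tag{2}$$

For (a), let $y_i$ be the degree of the given vertex in $G_i$. Take $B=s/\rho=Kn/s$ and $t=2K$.

For (b), take $y_i=|G_i|$, $B=s^2/\rho=Kn$ and $t=K$. A pair of $E_1$ lying in no $G_i$ has a vertex outside $U$, so there are $o(n^2)$ such pairs.

For (c), take $t=3aK$, which permits a union bound over all $Y\subseteq V$ of size at most $2a$. For the first estimate, let $y_i=|G_i[Y]|$ when $m_i(Y)\le6$, and $y_i=0$ otherwise. Then $y_i\le6\mu_i$, so we may take $B=6/\rho$, and $BKt=18a^2/K^2$. For the second, let $y_i$ be the indicator of $m_i(Y)>1$, take $B=1/\rho$, and use (1). □

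Fix an outcome satisfying the lemma and $|M_1|=o(n)$. Let $\mathcal F_2$ be the second round asked on $M_1$.

For $F\in\mathcal F_2$, let $Y$ contain each vertex of $F\cap U$ independently with probability $\sigma=a/s$. Call $i$ *heavy for $F$* if $\Pr(m_i(Y)>1)>2/K$. Say that $F$ *charges* a pair $e\subseteq F\cap U$ if $e\in E_0$, or if $e\in G_i$ and $i$ is not heavy for $F$.

**Lemma 5.2** *Uniformly over $F\in\mathcal F_2$, the pairs charged by $F$ have total weight at most $(1+o(1))\binom s2$, and*
$$\sum_{i\text{ heavy for }F}\xi_i/\delta_i=O(K^2a^2).$$

**Proof:** By Chebyshev's inequality, $\Pr(|Y|>2a-2)\le1/K$. Thus, for heavy $i$, the events $m_i(Y)>1$ and $|Y|\le2a$ hold together with probability at least $1/K$. Averaging the second estimate of Lemma 5.1(c) over $Y$ gives the displayed bound.

Now let $e\in G_i$ be charged by $F$. For all integers $y\ge0$ we have $\binom{y+2}2\le3+3\binom y2$, so $m_i(Y)\le1$ implies $m_i(Y\cup e)\le6$. Conditioned on containing $e$, the random set has the distribution of $Y\cup e$. Hence
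$$\Pr\bigl(e\subseteq Y,\ m_i(Y)\le6,\ |Y|\le2a\bigr)\ge(1-3/K)\sigma^2.$$
Average the first estimate of Lemma 5.1(c) and divide by $\sigma^2$. It follows that the charged pairs of $E_1$ have weight at most $|E_1[F]|+o(s^2)$. Those of $E_0$ have weight at most $|E_0[F]|$. □

**Proof of Theorem 1.2(i):** Let $c(e)$ be the number of second-round queries that charge $e$. Counting pairs in first-round queries gives
$$2|E_0|+|E_1|\ge2\binom n2-|\mathcal F_1|\binom s2 .$$
By Lemma 5.1(a), the pairs not contained in $U$ have weight $o(n^2)$. Lemmas 5.1(b) and 5.2 now give
$$\sum_{e\subseteq U}w(e)\bigl(2-\kappa(e)-c(e)\bigr)\ge2\binom n2-(|\mathcal F_1|+|\mathcal F_2|)\binom s2-o(n^2)\ge(\varepsilon-o(1))\binom n2 .$$
Let $P$ be the set of pairs $e\subseteq U$ with $w(e)>0$ and $\kappa(e)+c(e)\le1$. Then $w(P)\ge\varepsilon n^2/5$.

Choose a random subgraph $H\subseteq P$ by the following independent decisions.

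- Retain each $i$ with $\xi_i=1$ with probability $\tau/\delta_i$. If $i$ is retained, put $P\cap G_i$ into $H$.
- Mark each $F\in\mathcal F_2$ with probability $\tau$. If $F$ is marked, put into $H$ the pairs of $P\cap E_0$ that it contains.
- Put each pair of $P\cap E_0$ with $c(e)=0$ into $H$ with probability $\tau$.

Each $e\in P$ belongs to $H$ with probability $\tau w(e)$. A single decision contributes at most $Kn/s$ to any degree and at most $Kn$ to $|H|$. Since $\tau s\ge n^{\Omega(1)}$, Chernoff's bound shows that, with high probability, $H$ has maximum degree at most $3\tau n$ and at least $\varepsilon\tau n^2/6$ edges.

A query $F\in\mathcal F_2$ can contain an edge of $H$ only if it is marked or some index heavy for it is retained. By Lemma 5.2 this has probability $O(\tau K^2a^2)=O(\rho)$. We may therefore fix $H$ with the two properties above so that only $o(n)$ second-round queries contain an edge of $H$.

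Go through these queries in turn. Whenever one contains an edge of $H$ with both ends still unmatched, add such an edge to the matching. Call the resulting matching $M_2$, and let $H'$ be the subgraph of $H$ induced by its unmatched vertices. The added edges were concealed after round one, so the second round asked on $M_2$ is still $\mathcal F_2$. Every edge of $H'$ is concealed by $M_2$ after both rounds, and
$$|H'|\ge\varepsilon\tau n^2/6-o(n)\cdot3\tau n .$$
By Lemma 3.1 the third round has $\Omega(\tau n^2/s)=\Omega(\tau sT)\gg T$ queries, a contradiction. □

## 6 An upper bound for the two-round case

Assume that $s\to\infty$ and $b\to\infty$. Let $q$ be the least prime that is at least $n/s$. By adding $o(n)$ unmatched dummy vertices, we may assume that $n=sq$. Then $q=sb$ and $q^2=nb=(1+o(1))T$. Say that a pair *survives* if it lies in no negative query.

Arrange $V$ in $s$ columns of size $q$, indexed by distinct elements of $\mathbb F_q$. Label each column bijectively by $\mathbb F_q$. Each line $y=ux+v$ then defines a *block* of $s$ vertices, one from each column. We call the family of these $q^2$ blocks a *cover*. Two vertices in different columns lie in exactly one block, so at most $n/2$ blocks are positive.

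**Small pools.** Suppose that $s\le n^{1/5}$. Query one cover, and repeat the construction recursively inside each column, stopping at sets of size at most $s^2$. By Bertrand's postulate and induction, a set of size $m$ receives $O(m^2/s^2)$ blocks. Thus the recursion adds only $O(q^2/s)$ queries. No pair is covered twice, and at most $ns^2$ pairs are uncovered. Hence $O(ns^2)=o(q^2)$ pairs survive, and we query them individually in round two. This proves all our upper bounds for such $s$.

From now on $s\ge n^{1/5-o(1)}$. Put
$$r=\lceil b^{1/4}\rceil,\qquad\lambda=\frac{\log n}{\log b}.$$
We have $r\to\infty$ and $r=o(s)$. Group the columns into $r$ *parts*, each with $(1+o(1))n/r$ vertices. Only about a $1/r$ fraction of all pairs lie inside parts, so we can afford to test these pairs thoroughly. Doing so will supply the edge-free sets needed in the last round.

**Lemma 6.1 (Sieve)** *Let $F$ be a random subset of a set of $m\ge2$ vertices. For each matching $M$ on that set, let $\mathcal L_M$ be a family of graphs with $m$ edges on the same set. Suppose that, for every $M$ and $L\in\mathcal L_M$, with probability at least $\beta$ the set $F$ has size at most $s$, contains an edge of $L$, and contains no edge of $M$. Then there is a family of at most $\lceil4m\log m/\beta\rceil$ queries of size at most $s$ such that, for every $M$, no member of $\mathcal L_M$ survives entirely.*

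**Proof:** Take that many independent copies of $F$ and discard the oversized ones. There are at most $m^{3m}$ pairs $(M,L)$, and each fails with probability at most $m^{-4m}$. □

**Lemma 6.2 (Parts)** *There is a round of $O(q^2\log n/r)$ queries after which each part has the following property. If the part has $m$ vertices, then one can delete at most $9s$ of them so that at most $3m/2$ surviving pairs remain inside it.*

**Proof:** Consider one part, and note that $s^2\le m$. Put $\Delta=\lfloor m/(4s)\rfloor$. Let $\mathcal L_M$ consist of the graphs with $m$ edges, none of them in $M$, and maximum degree at most $\Delta$. Let $F$ contain each vertex of the part independently with probability $\pi=s/(2m)$.

Condition on $F$ containing a given edge of $L\in\mathcal L_M$. The probability that it contains another edge of $L\cup M$ is at most $2\Delta\pi+3m\pi^2/2\le5/8$. The probability that $|F|>s$ is $o(1)$. So Lemma 6.1 applies with $\beta=m\pi^2/4$, and gives $O(m^2\log n/s^2)$ queries for this part.

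Among the surviving pairs of the part that are not in $M$, take a maximal graph $L$ of maximum degree at most $\Delta$. It has fewer than $m$ edges. Delete its vertices of degree $\Delta$, of which there are at most $2m/\Delta\le9s$. Every remaining surviving pair belongs to $L\cup M$. □

We call these the *part queries*. Let $G_0$ be the graph of pairs inside parts that survive them. The algorithm finds deletion sets as in the lemma by exhaustive search. Let $X$ be their union. Then $|X|\le9rs$, $|G_0-X|\le3n/2$ and $|G_0|=O(ns)$. A graph with $O(n)$ edges has chromatic number $O(\sqrt n)$, so on each part $G_0$ can be colored with $9s+O(\sqrt n)=O(\sqrt n)$ colors.

The next lemma is a counterpart to Lemma 3.1.

**Lemma 6.3 (Finishing)** *Suppose that the part queries have been answered, and that we know a graph $G$ containing every edge of $M$ between different parts. Then one more round of $O(\lambda(|G|/s+q^2/r))$ queries determines $M$.*

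**Proof:** First consider a vertex $v$ and a set $I$, not containing $v$, that is known to contain no edge of $M$. Split $I$ into as few chunks of size at most $(s-1)r$ as possible. Let $h=\lceil\log s/\log r\rceil$, and fix $s-1$ distinct words $w\in\mathbb Z_r^h$. Label the vertices of a chunk by distinct words $(c,c+w_1,\ldots,c+w_h)$ with $c\in\mathbb Z_r$.

For each coordinate and each value, query $v$ together with the vertices of the chunk having that value in that coordinate. These queries have size at most $s$, and they reveal the partner of $v$ in the chunk, if there is one. The whole search of $I$ costs $O(\lambda(|I|/s+r))$ queries.

Let $d(v)$ denote the degree of $v$ in $G_0-X$. Order $V\setminus X$ by nondecreasing $d(v)$, and put $X$ last. We search for the partner of each vertex among its earlier neighbors in $G\cup G_0$. To do so, we split these neighbors into sets that lie in one part and are independent in $G_0$.

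For $v\notin X$, the earlier vertices induce a subgraph of $G_0$ of maximum degree at most $d(v)$, so $r(d(v)+1)$ sets suffice. For $v\in X$, $O(r\sqrt n)$ sets suffice. There are thus $O(r^2n)$ searches, on sets of total size $|G\cup G_0|$. Their total cost is $O(\lambda(|G|/s+r^3n))$, and $r^3n=O(q^2/r)$. □

It remains to bound the number of pairs left by several covers. Let $S$ be a set of at most $n/2$ blocks of one cover. Let $d(v)$ now denote the number of blocks of $S$ through $v$, and let $\bar d=|S|/q\le s/2$ be its average. Then
$$\sum_{v\in V}(d(v)-\bar d)^2\le q|S|\le qn/2.\tag{3}$$
To see this, extend the blocks to full lines and sum over all of $\mathbb F_q^2$. There $\sum d=q|S|$ and $\sum d^2\le q|S|+|S|^2$.

**Lemma 6.4 (Intersection)** *For $1\le j=O(\lambda)$ there are $j$ covers with the following property. Let $\delta\le1/b$, let $S_i$ be any set of at most $\delta q^2/2$ blocks of the $i$th cover, and let $G$ consist of the pairs that lie in a block of every $S_i$. Then:*

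*(a) $|G|=O(n^2\delta^j+ns\log n)$.*

*(b) If $b\le\log^2n$ and $b^j\ge s^{1+\varepsilon}$ for a fixed $0<\varepsilon<1$, then $|G|=O(ns/\varepsilon)$.*

**Proof:** Choose all the column labelings independently and uniformly. Fix a vertex $v$ and sets of slopes $D_1,\ldots,D_j\subseteq\mathbb F_q$, of positive sizes $d_1,\ldots,d_j$. Put
$$\theta=\prod_i\frac{d_i}q,\qquad H=\sum_i d_i\log\frac{\mathrm eq}{d_i}+(j+2)\log n .$$
Let $Z$ count the vertices outside the column of $v$ whose block with $v$ in cover $i$ has slope in $D_i$, for every $i$. Any $z$ given vertices are all counted with probability at most $\theta^z$, so $\Pr(Z\ge z)\le(\mathrm en\theta/z)^z$. Thus the inequality
$$Z\log\frac Z{\mathrm en\theta}\le H\tag{4}$$
fails with probability at most $\mathrm e^{-H}$. Since $\binom qd\le(\mathrm eq/d)^d$, these probabilities sum to less than $1$ over all $v$ and all sets of slopes. Fix covers for which (4) always holds.

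Given the $S_i$, let $D_i$ be the set of slopes of the blocks of $S_i$ through $v$. Write $d_i(v)$, $\theta_v$ and $H_v$ for the corresponding quantities. If some $d_i(v)=0$, then $v$ is isolated in $G$, and we set $H_v=0$. Otherwise $Z=\deg_G(v)$. In both cases, (4) gives
$$\deg_G(v)\le\mathrm e^2n\theta_v+H_v.\tag{5}$$

Let $\bar d_i\le\delta q/2$ be the average of $d_i$. For $j\ge2$ we have
$$(d_i(v)/q)^j\le\delta^j+4(d_i(v)-\bar d_i)^2/q^2 .$$
The inequality of arithmetic and geometric means, together with (3), now gives
$$\sum_v\theta_v\le n\delta^j+2s.\tag{6}$$
For $j=1$, (6) is immediate. The function $d\log(\mathrm eq/d)$ is increasing and concave on $[0,q]$, so
$$\sum_vH_v\le njs\log(\mathrm eb)+n(j+2)\log n=O(ns\log n).$$
Summing (5) proves (a).

In (b), both $s$ and $q$ are $n^{1/2+o(1)}$. By (3), only $n^{1/2+o(1)}$ vertices have $d_i(v)>s$ for some $i$, and each has $H_v\le n^{1/2+o(1)}$. By (5) and (6), their degrees sum to $O(ns)$. Every other vertex has $\mathrm en\theta_v\le\mathrm enb^{-j}\le s^{1-\varepsilon/2}$ and $H_v=O(s\log n)$. By (4), its degree is $O(s/\varepsilon)$. □

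**Proof of Theorem 1.1:** Only the upper bounds remain. In case (i), use the given $j$. In case (ii), fix $0<\varepsilon<1$ and take $j=\lceil(1+\varepsilon)\log s/\log b\rceil$. In both cases $j=\Theta(\lambda)$ and $sb^{-j}\to0$.

In round one, ask the part queries and the $j$ covers of Lemma 6.4. Since $\log n/r=\lambda\log b/r=o(j)$, this takes $(1+o(1))jq^2$ queries.

Let $S_i$ be the set of positive blocks of the $i$th cover, and apply Lemma 6.4 with $\delta=1/b$. Use (a) if $b>\log^2n$, and (b) otherwise. The resulting graph $G$ has $o(nq)$ edges, and it contains every edge of $M$ between different parts. Lemma 6.3 finishes with $o(jq^2)$ queries. In case (ii), let $\varepsilon$ tend to zero. □

## 7 Three-round and four-round algorithms

We keep the notation of Section 6. The middle round of the three-round algorithm pools small samples from many positive blocks.

**Lemma 7.1 (Thinning)** *Suppose that $b\ge n^{\Omega(1)}$, and let $S$ be a set of at most $n/2$ blocks of one cover. There is a round of $o(q^2)$ queries after which all but $o(nq)$ of the surviving pairs in blocks of $S$ lie in $O(q^2b^{-3}\log^{10}n)$ of these blocks.*

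**Proof:** In this proof put $K=\lceil\log^2n\rceil$ and $a=\lfloor b/K^2\rfloor$. Trim the blocks by removing every vertex with $d(v)>Ks$. By (3), the number of pairs lost is at most
$$\sum_{d(v)>Ks}s\,d(v)\le\frac1K\sum_{d(v)>Ks}d(v)^2\le\frac{2qn}K=o(nq).$$

Activate each trimmed block independently with probability $a/(Kn)$. An active block supplies each of its vertices independently with probability $1/a$. Let $F$ be the set of all supplied vertices.

Fix $M$, and call a block *crowded* if it contains more than $a^2/K$ edges of $M$. Call a graph *admissible* if it satisfies the following conditions.

- Its edges lie in uncrowded trimmed blocks, and none of them is in $M$.
- Each block contains at most $a^2/K$ of its edges.
- Within any one block, it has maximum degree at most $a/K$.

Let $\mathcal L_M$ consist of the admissible graphs with $n$ edges.

Take $L\in\mathcal L_M$ and $e\in L$, and let $B$ be the block containing $e$. The event $A_e$ that $B$ supplies both ends of $e$ has probability $1/(Kan)$. Condition on $A_e$. The expected number of other $f\in L$ for which $A_f$ holds is at most $3/K+1/(Ka)$. The expected size of $F$ is at most $2+s/a+s/K=o(s)$.

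A given vertex is supplied by blocks other than $B$ at most $Ks/(Kn)=1/q$ times in expectation. So the expected number of edges of $M$ inside $F$ is at most
$$\Bigl(\frac2a+\frac1K\Bigr)+\frac1{Ka}+\frac sq+\frac n{q^2}=o(1).$$
The four terms count, in order, the edges whose ends are supplied by $B$ alone, by one other block, by $B$ and another block, and by two different other blocks.

Thus, given $A_e$, with probability $1-o(1)$ no other $A_f$ holds, $|F|\le s$, and $F$ is negative. Lemma 6.1 applies with $\beta=1/(2Ka)$. It gives $O(Kan\log n)=o(q^2)$ queries.

Take a maximal admissible graph $L$ of surviving pairs. It has fewer than $n$ edges. There are $O(Kn/a^2)$ blocks that are crowded or contain $\lfloor a^2/K\rfloor$ edges of $L$. This is the number of blocks claimed. In any other trimmed block, a surviving pair outside $L\cup M$ has an end of degree $\lfloor a/K\rfloor$ in $L$ within that block. There are $O(sKn/a)=o(nq)$ such pairs in all, and $|L\cup M|=O(n)$. □

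**Proof of Theorem 1.2(ii):** In round one, ask the part queries and the $j$ covers of Lemma 6.4. In round two, apply Lemma 7.1 to the positive blocks of each cover. Lemma 6.4(a), with $\delta=O(b^{-3}\log^{10}n)$, shows that the number of surviving pairs between different parts is
$$O(n^2\delta^j+ns\log n)+o(nq).$$
The condition $\alpha<3j/(6j+1)$ gives $s\delta^j\to0$, so this number is $o(nq)$. As $\lambda=O(1)$, Lemma 6.3 finishes with $o(q^2)$ queries. □

With four rounds we can use a cover whose points are whole sets of vertices. This would fail in round one, since a single edge inside such a set makes all blocks through it positive.

**Proof of Theorem 1.3:** Here $r\gg\log n$. Put $g=\lfloor s/r\rfloor$.

*Round one.* Ask the part queries, of which there are $o(q^2)$. Using a coloring of $G_0$, split each part into *classes* that are independent in $G_0$ and have size at most $g$. A part needs at most $(1+o(1))n/(rg)+O(\sqrt n)=(1+o(1))q$ classes. Add empty classes so that each part has exactly $Q$, where $Q=(1+o(1))q$ is prime.

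*Round two.* Form a cover over $\mathbb F_Q$ whose columns are the $r$ parts and whose points are the classes. For each block, query the union of its classes. These $Q^2$ queries have size at most $s$. None contains an edge of $M$ lying inside a part, so at most $n/2$ are positive.

Also query the $O(n)$ edges of $G_0-X$ individually. Their answers let us split $V\setminus X$ into $2r$ sets $I$, each lying in one part and containing no edge of $M$.

*Round three.* Consider a class $C$ and one of the sets $I$ from another part. Let $N=N(C,I)$ consist of the vertices of $I$ that share a positive block with $C$. There are at most $2r^2Q$ pairs $(C,I)$, and $\sum|N(C,I)|\le nrs/2$.

At most $g$ vertices of $N$ have their partner in $C$. For $Z\subseteq N$, the query $C\cup Z$ tells whether $Z$ contains one of them. If $N$ is nonempty, choose $Z$ by including each vertex independently with probability $\pi=\min\{1/(4g),\,s/(8|N|)\}$.

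Let $D,L\subseteq N$ be disjoint, with $|D|\le g=|L|$. By the union bound and Markov's inequality, the probability that $Z$ meets $L$ exactly once, avoids $D$, and has size at most $s/2$ is at least
$$g\pi\,(1-2g\pi-1/3)\ge g\pi/6 .$$
There are at most $(n+1)^{2g}$ pairs $(D,L)$. Hence some family of $O((g+|N|/s)\log n)$ such queries, each of size at most $s$, always leaves fewer than $2g$ vertices of $N$ that might have a partner in $C$. Over all $(C,I)$, the round has $O(rn\log n)=o(q^2)$ queries.

*Round four.* Let $G$ join each class to its remaining candidates, and join $X$ to every vertex. This graph contains all edges of $M$ between different parts, and $|G|=O(r^2Qg^2+n|X|)=O(nrs)$. Lemma 6.3 finishes with $O(\lambda q^2/r)=o(q^2)$ queries.

The total is $(1+o(1))q^2$, which matches the covering bound. □

## 8 Open Problems

- Determine the three-round constant for $\alpha>6/13$. In particular, is it $j$ whenever $3(j-1)/(6j-5)<\alpha<3j/(6j+1)$? We have proved this only for $j=1,2$.
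- Determine the asymptotics of $f_2(n,s)$ inside the steps, where $s=\Theta(n^{j/(2j+1)})$.
- Find explicit algorithms with the same leading constants.
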